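\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Packet Skipping and Network Coding in Single-Source Networks of Any Topology: A Product Form for Earliest-Arrival Routing over Known Poisson Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze timely communication in a network of arbitrary topology with one source, Poisson arrivals and unlimited buffers. Links may be point-to-point or broadcast, and their transmission opportunities form independent Poisson processes. We first assume that the opportunities are known in advance. Each packet reserves the free route that reaches its destination earliest, and is skipped if this route misses its end-to-end deadline. We prove that this system has a product-form steady state. For one destination and a fixed deadline $d$, the goodput is the hazard rate at $d$ of the empty-network transit time plus one interarrival time. Without deadlines, the system is stable at every load below the minimum cut, its delay is an exponential tilt of the empty-network transit time, and its output is Poisson. We then turn to network coding. For one destination, the goodput of any coding scheme with deadline $d$ is at most $w/(w-d)$ times that of the skipping rule with deadline $w>d$. The product form also bounds the delay of random linear coding, which needs no advance knowledge. In any such network with $n+1$ nodes and minimum cut $c$, a batch of $k$ packets is decoded, with probability tending to one as the field grows, by a time whose mean is at most $(\sqrt k+\sqrt n)^2/c$. Lines attain this bound asymptotically. Finally, we bound the goodput of a joint coding-skipping scheme that uses neither advance knowledge nor feedback.
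\end{abstract}

\end{frontmatter}

\section{Introduction}

A packet that misses a firm deadline is worthless, and the transmissions spent on it could have carried other packets. A network can respond by skipping packets that will be late, or by coding packets together. Aoun, Beekhuizen, Argyriou, Denteneer and van der Stok~\cite{aoun} computed the exact goodput of both mechanisms at a single router with one buffer position. They left larger topologies as a subject for further work.

Two features put larger topologies outside the classical theory of queueing networks. An end-to-end deadline ties together all the queues on a route. Moreover, a packet with a deadline should choose its route according to the congestion. Routing by shortest expected delay already requires an infinite series of product forms for two parallel queues~\cite{selen}.

This paper shows that one natural rule can be solved exactly on every topology. We consider a single source with Poisson arrivals, and links whose transmission opportunities are Poisson processes known in advance. Each packet reserves the earliest free route to its destination, or is skipped if that route is too slow. Let $x_e$ be the time that a new packet would spend at link $e$, let $\mu_e$ be the rate of the link, and let $\ell_v(x)$ be the shortest-path distance to node $v$ under the lengths $x_e$. Suppose that packets for $v$ arrive at rate $\lambda_v$, with relative deadlines distributed as $D_v$. We prove that the steady-state density of $x$ is proportional to
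\begin{equation}\label{eq:pf}
\prod_e \e^{-\mu_e x_e}\;\prod_v \exp\Big(\lambda_v\int_0^{\ell_v(x)}\P(D_v\ge y)\dd y\Big),
\end{equation}
whenever this expression is integrable (Theorem~\ref{thm:main}). The network may contain cycles and broadcast links. The loaded network is thus described by a static shortest-path problem with independent exponential lengths.

For one destination and a fixed deadline $d$, the goodput is a hazard rate. It is at least $\min(\lambda,c)-n/d$, where $\lambda$ is the arrival rate, $c$ the minimum cut and $n+1$ the number of nodes (Corollary~\ref{cor:hazard}). Without deadlines, the theorems of Burke and Reich on queues in series extend to all topologies (Theorem~\ref{thm:burke}).

The second part of the paper concerns network coding. For one destination, skipping with deadline $w>d$ attains at least a fraction $1-d/w$ of the goodput of any coding scheme with deadline $d$ (Theorem~\ref{thm:converse}). We then drop the advance knowledge. The routes reserved by our rule exist whether or not anyone knows them, and random linear coding over a large field exploits them. This gives a completion time of mean at most $(\sqrt k+\sqrt n)^2/c$ for $k$ packets, so the line is asymptotically the worst network of a given size and minimum cut (Theorem~\ref{thm:batch}).

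Section~\ref{sec:service} discusses the service model and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} fixes the notation. Skipping is analyzed in Section~\ref{sec:skip}, coding in Section~\ref{sec:coding}, and their combination in Section~\ref{sec:joint}. Section~\ref{sec:concl} concludes.

\section{Service Models and Types of Deadlines}\label{sec:service}

Our deadlines are firm and refer to the end of the last transmission. A packet counts towards the goodput only if its destination has it in time.

We describe service through \emph{opportunities}, the instants at which a link can carry one packet. An unused opportunity is lost. If the opportunities form a Poisson process and no decision depends on future opportunities, the link is an ordinary exponential server, as in~\cite{aoun}.

A policy is \emph{informed} if it may consult future opportunities. This is the situation when medium access follows a shared pseudo-random schedule, or when contacts between nodes are published ahead of time. The rule of Section~\ref{sec:skip} is informed. It looks ahead only as far as the deadline of the current packet, and it does not know future arrivals. The coding schemes of Sections~\ref{sec:batch} and~\ref{sec:joint} are not informed.

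\section{Related Work}\label{sec:related}

Single stations with deadlines were solved by Barrer~\cite{barrer}, Baccelli et al.~\cite{baccelli} and Movaghar~\cite{movaghar}. The exponential of an integrated deadline distribution, which appears in Eq.~\eqref{eq:pf}, is familiar from that literature. For networks with prescribed routing, Lehoczky~\cite{lehoczky} and Kruk et al.~\cite{kruk} developed heavy-traffic approximations. Master and Bambos~\cite{master} found a product form under deadline-based routing, but with infinite-server nodes, so that packets do not compete.

The exact theory of networks goes back to Burke~\cite{burke}, Jackson~\cite{jackson} and Reich~\cite{reich}. It assumes routing that ignores congestion, and it gives delay distributions along overtake-free paths~\cite{walrand}. Product forms are also known for certain adaptive assignments of jobs to parallel servers~\cite{visschers,gardner}. In those models each job makes one hop.

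Earliest-delivery routing with reservations was proposed for delay-tolerant networks by Jain et al.~\cite{jain}. Its deterministic fluid counterpart is the Nash flow over time~\cite{koch}, from which we borrow the language of labels. The closest result to ours is due to Cominetti, Correa and Olver~\cite{cco}. They proved that the fluid model with one source and one sink reaches a steady state if the constant inflow is at most the minimum cut. Their potential function has the same form as the logarithm of Eq.~\eqref{eq:pf} without deadlines. Cao et al.~\cite{cao} bounded the delays of deterministic atomic models on series-parallel networks. We know of no earlier exact stationary distribution for a stochastic model of this kind on general graphs.

Random linear coding is due to Ho et al.~\cite{ho}. Lun et al.~\cite{lun} showed that it attains the minimum cut of lossy networks, and we use their model of broadcast links. Borokhovich et al.~\cite{borokhovich} bounded its completion time through Jackson's theorem. Haeupler~\cite{haeupler} obtained bounds of the optimal order in many models, including binary fields and changing topologies, which we do not treat. For slotted erasure networks, Dikaliotis et al.~\cite{dikaliotis} proved a mean completion time of $k/c+O(1)$ when the minimum cut is unique, and $k/c+O(\sqrt k)$ for parallel paths, with constants that depend on the network. Theorem~\ref{thm:batch} covers every topology of Poisson links, with explicit constants that are sharp in the worst case. Wang and Chen~\cite{wangchen} showed that coding can increase the timely throughput of a single flow, so the comparison in Theorem~\ref{thm:converse} must allow for coding.

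\section{System Model}\label{sec:model}

\subsection*{Network and Traffic}

The node set $V$ has $n+1$ elements and contains the source $s$. There are finitely many links. Link $e$ has a sender $u_e$, a set of receivers $R_e\subseteq V\setminus\{u_e\}$ and a rate $\mu_e>0$. Every node can be reached from $s$, and buffers are unlimited. A \emph{cut} is a set $B\subsetneq V$ containing $s$. Its capacity is
\[
\mu(B)=\sum_{e:\;u_e\in B,\;R_e\not\subseteq B}\mu_e>0 .
\]

The opportunities of the links form independent Poisson processes on $\mathbb R$ with rates $\mu_e$. We write $(e,t)$ for an opportunity of link $e$ at time $t$. The set $\omega$ of all opportunities is the \emph{schedule}, and $\P$ denotes its law. Almost surely, all opportunity times are distinct. We write $\sigma_a\omega$ for the schedule with $a$ subtracted from every time.

Packets for node $v\ne s$ arrive at $s$ from time $0$ onwards, as a Poisson process of rate $\lambda_v\ge0$. Their relative deadlines are independent copies of a variable $D_v$ with values in $(0,\infty]$. The streams, the deadlines and the schedule are independent. We put $\lambda=\sum_v\lambda_v>0$ and $r_v(y)=\lambda_v\P(D_v\ge y)$. The goodput $\gamma_v$ is the long-run number of packets delivered to $v$ in time, per unit of time.

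\subsection*{Labels and the Skipping Rule}

A \emph{journey} is a sequence of opportunities $(e_1,t_1),\dots,(e_j,t_j)$ with increasing times, $u_{e_1}=s$ and $u_{e_{i+1}}\in R_{e_i}$. It reaches the nodes of $R_{e_j}$ at time $t_j$. For $v\neq s$, the \emph{label} $\ell_v(\omega)$ is the earliest time at which a journey with $t_1>0$ reaches $v$. We set $\ell_s=0$.

For $v\ne s$, let $p_v$ be the opportunity at time $\ell_v$. The \emph{route} to $v$ consists of the route to the sender of $p_v$, followed by $p_v$. The route to $s$ is empty. Let $K_v\omega$ be the schedule obtained by deleting the route to $v$.

The \emph{earliest-arrival rule} treats a packet with arrival time $a$, destination $v$ and relative deadline $D$ as follows. It applies $\sigma_a$ to the opportunities not yet reserved, and computes the labels. If $\ell_v\le D$, the packet reserves the route to $v$ and is delivered with delay $\ell_v$. Otherwise it is skipped.

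Call an opportunity $(e,t)$ \emph{dead} if $t\le\ell_{u_e}$, and \emph{live} otherwise. The definitions give two properties.
\begin{itemize}
\item[(P1)] Journeys with $t_1>0$ use only live opportunities. Adding or deleting dead ones changes no label and no route.
\item[(P2)] Deleting opportunities, or starting later, cannot make any node reachable earlier. Dead opportunities therefore stay dead.
\end{itemize}
By (P2), packets pass every node in their order of arrival. Each link thus works as a non-preemptive first-in-first-out server that never idles while a packet waits for it.

A \emph{state function} is a measurable function of the live opportunities. If $\Phi$ is a state function, then so are $\Phi\circ K_v$ and $\Phi\circ\sigma_a$ for $a\ge0$. Let $a_k$ be the $k$th arrival time, and let $Z_k$ be the set of live unreserved opportunities seen from $a_k$. By (P1) and (P2), $(Z_k)$ is a Markov chain. We identify a law on schedules with the law of their live part, so $Z_1$ has law $\P$.

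\subsection*{The Empty Network}

Under $\P$, the live opportunities can be generated by starting an independent Poisson process on each link $e$ at time $\ell_{u_e}$. The waits $x_e$ from $\ell_{u_e}$ until the next opportunity of $e$ are therefore independent and exponential with rates $\mu_e$. The labels are the shortest-path distances for these lengths.

The set $B_t=\{v:\ell_v\le t\}$ is a Markov chain, which moves from $B$ to $B\cup R_e$ at rate $\mu_e$ if $u_e\in B$. It visits at most $n$ cuts. Given the cuts visited, the holding times are independent and exponential with rates $\mu(B)$.

When there is one destination $z$, we write $S=\ell_z$ for the \emph{empty-network transit time} under $\P$, and $c=\min\{\mu(B):z\notin B\}$ for the minimum cut.

We will use the Mecke formula~\cite[Theorem~4.1]{last}. For each link $e$ and each measurable $F\ge0$, it states that
\begin{equation}\label{eq:mecke}
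\E\sum_{t:\,(e,t)\in\omega}F\big(t,\omega\setminus\{(e,t)\}\big)=\mu_e\int \E F(t,\omega)\dd t .
\end{equation}

\section{Performance Analysis of Packet Skipping}\label{sec:skip}

\subsection{Goodput Analysis}

Define the weight
\[
\psi(\omega)=\exp\Big(\sum_{v\ne s}\int_0^{\ell_v(\omega)}r_v(y)\dd y\Big).
\]
It is at least $1$, and it is bounded if all deadlines have finite means. Expectations of functions of $\omega$ always refer to the empty-network law $\P$.

\begin{thm}\label{thm:main}
Consider the earliest-arrival rule in the model of Section~\ref{sec:model}, and suppose that $\E\psi<\infty$. Then the law
\[
\pi(\mathrm d\omega)=\frac{\psi(\omega)}{\E\psi}\,\P(\mathrm d\omega)
\]
is invariant for $(Z_k)$. Starting from the empty network, the labels seen by the $k$th packet converge in total variation to their law under $\pi$, and almost surely
\begin{equation}\label{eq:goodput}
\gamma_v=\frac{\E[r_v(\ell_v)\,\psi]}{\E\psi}.
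\end{equation}
\end{thm}

Under $\pi$, the waits $x_e$ have a density proportional to Eq.~\eqref{eq:pf}.

The proof compares two ways of losing opportunities. A packet may reserve a whole route, or time may pass an opportunity at the source. The next lemma shows that these two effects balance. For a function $\chi$ of the labels, let
\[
\Delta_e\chi(\omega)=\chi(\omega)-\lim_{t\downarrow\ell_{u_e}(\omega)}\chi\big(\omega\cup\{(e,t)\}\big).
\]
This is the decrease in $\chi$ when link $e$ is allowed to transmit as soon as its sender is reached.

\begin{lem}\label{lem:balance}
Let $\rho_v\ge0$, $v\neq s$, be bounded measurable functions. Let $\chi$ be a positive multiple of $\exp\big(\sum_{v\ne s}\int_0^{\ell_v}\rho_v(y)\dd y\big)$, and suppose that $\E\chi<\infty$. Then every bounded state function $\Phi$ satisfies
\begin{equation}\label{eq:balance}
\sum_{e:\,u_e=s}\mu_e\,\E[\Phi\,\Delta_e\chi]=\sum_{v\ne s}\E\big[\rho_v(\ell_v)\,\chi\cdot(\Phi\circ K_v)\big].
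\end{equation}
\end{lem}

\begin{proof}
We may assume $\Phi\ge0$. Write $\Phi_v=\Phi\circ K_v$, so that $\Phi_s=\Phi$, and define
\[
J_e=\mu_e\E[\Phi_{u_e}\Delta_e\chi],\qquad
H_v=\rho_v(\ell_v)\chi+\sum_{e':\,u_{e'}=v}\mu_{e'}\Delta_{e'}\chi .
\]
Since $0\le\Delta_e\chi\le\chi$, every $J_e$ is finite. We claim that
\begin{equation}\label{eq:local}
J_e=\sum_{v\ne s}\E\big[H_v\Phi_v\,\ind\{p_v\text{ belongs to link }e\}\big].
\end{equation}
Summing Eq.~\eqref{eq:local} over all links gives
\[
\sum_eJ_e=\sum_{v\ne s}\E[\rho_v(\ell_v)\chi\Phi_v]+\sum_{e':\,u_{e'}\ne s}J_{e'} .
\]
The links not sent by $s$ cancel, which leaves Eq.~\eqref{eq:balance}.

To prove the claim, fix $e$ and $\omega$, and put $u=u_e$. We insert one extra opportunity on $e$ and slide it forward in time. For $t>\ell_u(\omega)$ let
\[
\omega_t=\omega\cup\{(e,t)\},\qquad G(t)=\chi(\omega_t),\qquad N_t=\{v\in R_e:\ell_v(\omega)>t\}.
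\]
Thus $N_t$ is the set of nodes first reached by the extra opportunity. Once $t$ exceeds all labels, $G(t)=\chi(\omega)$. The total increase of $G$ over $(\ell_u,\infty)$ is therefore $\Delta_e\chi(\omega)$. It consists of a continuous part and finitely many jumps.

\emph{Continuous part.} Let $t$ vary between two consecutive opportunity times of $\omega$. The set $N_t$ stays fixed, and its nodes have label $t$ in $\omega_t$. The opportunities available to them stay fixed as well, so no other label moves. Hence $G$ is absolutely continuous there, with
\[
G'(t)=\chi(\omega_t)\sum_{v\in N_t}\rho_v(t).
\]

\emph{Jumps.} Let $p=(e',t)$ be an opportunity of $\omega$ with $t>\ell_u$. The limits $G(t-)$ and $G(t+)$ are obtained by letting both $e$ and $e'$ transmit at time $t$, with $e$ first in the former and $e'$ first in the latter. Later labels depend on this order only through the set of nodes reached by time $t$. The sender of $e$ has been reached before $t$. So the order matters only if $e$ is the first to reach the sender of $e'$, that is, if $u_{e'}\in N_t$.

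In that case $p$ is dead in $\omega$. Put $\omega'=\omega\setminus\{p\}$. If $p$ comes first it is useless, so $G(t+)=\chi(\omega'_t)$. If $p$ comes second, it occurs immediately after its sender is reached. Therefore
\[
G(t+)-G(t-)=\Delta_{e'}\chi(\omega'_t).
\]

Adding the two parts, we obtain
\begin{equation}\label{eq:slide}
\Delta_e\chi(\omega)=\int_{\ell_u}^\infty\chi(\omega_t)\sum_{v\in N_t}\rho_v(t)\dd t
+\sum_{\substack{p=(e',t)\in\omega\\ t>\ell_u,\;u_{e'}\in N_t}}\Delta_{e'}\chi\big((\omega\setminus\{p\})_t\big).
\end{equation}
An opportunity $p$ is dead with respect to $\omega$ exactly when it is dead with respect to $\omega\setminus\{p\}$. By (P1), the conditions in the last sum may thus be evaluated in $\omega\setminus\{p\}$, and for each of its terms $\Phi_u(\omega)=\Phi_u(\omega\setminus\{p\})$. We multiply Eq.~\eqref{eq:slide} by $\mu_e\Phi_u(\omega)$, take expectations, and apply Eq.~\eqref{eq:mecke} to each link $e'$. This gives
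\[
J_e=\mu_e\int\E\Big[\ind\{t>\ell_u\}\,\Phi_u(\omega)\sum_{v\in N_t}H_v(\omega_t)\Big]\dd t .
\]

The conditions $t>\ell_u$ and $v\in N_t$ together say that $p_v(\omega_t)=(e,t)$. When they hold, the route to $v$ in $\omega_t$ is the route to $u$ in $\omega$ followed by $(e,t)$. Hence $K_v\omega_t=K_u\omega$, and so $\Phi_u(\omega)=\Phi_v(\omega_t)$. It follows that
\[
J_e=\sum_{v\ne s}\mu_e\int\E\big[\ind\{p_v(\omega_t)=(e,t)\}\,H_v(\omega_t)\Phi_v(\omega_t)\big]\dd t .
\]
Applying Eq.~\eqref{eq:mecke} to link $e$ turns this into Eq.~\eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Invariance.} Let $\varphi$ be a bounded state function. Its average over one interarrival time,
\[
\Phi(\omega)=\int_0^\infty\lambda\e^{-\lambda a}\varphi(\sigma_a\omega)\dd a,
\]
is again a bounded state function. Abbreviate $r_v(\ell_v)$ to $r_v$. An arrival reserves the route to $v$ with probability $r_v/\lambda$, and is skipped with the remaining probability. We must therefore show that
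\begin{equation}\label{eq:inv}
\E\Big[\psi\Big(\Phi+\sum_{v}\frac{r_v}{\lambda}\,(\Phi\circ K_v-\Phi)\Big)\Big]=\E[\psi\varphi].
\end{equation}

Consider the process $a\mapsto(\psi\Phi)(\sigma_a\omega)$, which is stationary under $\P$. The factor $\Phi(\sigma_a\omega)$ is Lipschitz in $a$, with derivative $\lambda(\Phi-\varphi)(\sigma_a\omega)$ almost everywhere. Between opportunities sent by $s$, all labels other than $\ell_s$ decrease at unit speed, so the factor $\psi$ has derivative $-\psi\sum_vr_v$. At an opportunity $p=(e,a)$ with $u_e=s$, it jumps by $\Delta_e\psi(\sigma_a(\omega\setminus\{p\}))$. At that instant $p$ is dead, so deleting it does not affect $\Phi$.

The expected change of the process over $0\le a\le1$ is zero. All terms are integrable because $\E\psi<\infty$. Using Eq.~\eqref{eq:mecke} for the jumps, we find
\[
0=\lambda\E[\psi(\Phi-\varphi)]-\sum_v\E[r_v\psi\Phi]+\sum_{e:\,u_e=s}\mu_e\E[\Phi\,\Delta_e\psi].
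\]
By Lemma~\ref{lem:balance}, the last sum equals $\sum_v\E[r_v\psi\cdot(\Phi\circ K_v)]$. This proves Eq.~\eqref{eq:inv}.

\emph{Convergence.} Since $\psi\ge1$, we have $\P\le(\E\psi)\pi$ as measures. Invariance carries this inequality forward:
\begin{equation}\label{eq:dom}
\text{law of }Z_k\;\le\;(\E\psi)\,\pi\qquad\text{for all }k.
\end{equation}
Let $M_k$ be the largest label of $Z_k$. We say that packet $k$ \emph{closes a cycle} if $a_k+M_k<a_{k+1}$. By (P2), $a_k+M_k$ is nondecreasing in $k$. Hence this event, and on it the labels and routes of packets $1,\dots,k$, depend on the schedule only up to time $a_{k+1}$. On this event no later opportunity has been reserved. Packet $k+1$ then sees a Poisson schedule independent of the earlier labels. The sequence of labels, destinations and deadlines is thus regenerative.

Packet $k$ closes a cycle with probability $\E\e^{-\lambda M_k}$. By Eq.~\eqref{eq:dom} the $M_k$ are tight, so this probability is bounded away from zero. The renewal theorem implies that the cycle length has finite mean. It is aperiodic, since it can equal one. Consequently the sequence converges in total variation to a limit law, and averages of bounded functions converge almost surely to their means under that law~\cite[Chapter~VI]{asmussen}.

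Because $\pi$ is absolutely continuous with respect to $\P$, the averages have the same limits when $Z_1$ has law $\pi$. In that case the sequence is stationary, and taking expectations shows that the limit law is the one given by $\pi$. In particular, the fraction of all packets that are delivered to $v$ tends to $\int r_v(\ell_v)\dd\pi/\lambda$. This proves Eq.~\eqref{eq:goodput}.
\end{proof}

\begin{cor}\label{cor:hazard}
Suppose that there is one destination and a fixed deadline $d<\infty$. Let $A$ be exponential with rate $\lambda$ and independent of $S$, and let $f$ be the density of $S+A$. The goodput of the earliest-arrival rule satisfies
\begin{equation}\label{eq:hazard}
\gamma(d)=\frac{f(d)}{\P(S+A>d)}\;\ge\;\min(\lambda,c)-\frac nd .
\end{equation}
\end{cor}

\begin{proof}
Here $\psi=\e^{\lambda\min(S,d)}$. Multiplying the numerator and denominator of Eq.~\eqref{eq:goodput} by $\e^{-\lambda d}$ gives
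\[
\gamma(d)=\frac{\E[\lambda\e^{-\lambda(d-S)}\ind\{S\le d\}]}{\E[\e^{-\lambda(d-S)^+}]}=\frac{f(d)}{\P(S+A>d)} .
\]

Put $\bar c=\min(\lambda,c)$. Conditioning on the cuts visited by $B_t$ shows that $S+A$ is a mixture of sums of $j\le n+1$ independent exponentials, with rates $\beta_1,\dots,\beta_j\ge\bar c$. The density of such a sum at $t$ is a constant times $t^{j-1}\int\exp(-t\sum_i\beta_iy_i)\dd y$, where the integral is over the probability simplex. Hence $f(t)\e^{\bar ct}t^{-n}$ is nonincreasing. If $\bar c>n/d$, it follows that
\[
\P(S+A>d)\le f(d)\int_0^\infty\Big(1+\frac td\Big)^n\e^{-\bar ct}\dd t\le\frac{f(d)}{\bar c-n/d}.
\]
Otherwise the inequality in Eq.~\eqref{eq:hazard} is trivial.
\end{proof}

\subsection{Delays and Departures without Deadlines}

For a cut $B$, let $\delta(B)=\mu(B)-\sum_{v\notin B}\lambda_v$ be its spare capacity. No policy can carry all the traffic if some $\delta(B)$ is negative. By \emph{equilibrium} we mean the stationary version of the chain with marginal $\pi$, indexed by all integers.

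\begin{thm}\label{thm:burke}
Suppose that all deadlines are infinite and that $\delta(B)>0$ for every cut. Then $\E\psi<\infty$, and in equilibrium the earliest-arrival rule has the following properties.
\begin{enumerate}
\item[(a)] The delay to $v$ is stochastically at most a sum of $n$ independent exponentials of rate $\min\{\delta(B):v\notin B\}$. With one destination, the delay has the law $\e^{\lambda t}\,\P(S\in\mathrm dt)/\E\e^{\lambda S}$.
\item[(b)] Measure time from the arrival of a packet, and condition on the state it sees. The delivery times of earlier packets at the nodes $v$ then form independent Poisson processes of rates $\lambda_v$ on $(-\infty,\ell_v)$. In particular, with one destination, the times between deliveries are independent and exponential with rate $\lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We have $\log\psi=\sum_v\lambda_v\ell_v=\int_0^\infty\sum_{v\notin B_t}\lambda_v\dd t$. Given the cuts visited by $B_t$, the mean of $\psi$ is the product of the finite factors $\mu(B)/\delta(B)$. Weighting by $\psi$ leaves the holding times conditionally independent and changes their rates to $\delta(B)$. The label $\ell_v$ is the sum of the holding times in the cuts that omit $v$, which gives the bound. With one destination, $\psi=\e^{\lambda S}$.

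(b) Adjoin the earlier delivery times to the state. We show that the asserted joint law is invariant. Let $g_v:\mathbb R\to[0,1]$ be measurable and equal to $1$ outside a bounded set. For $y=(y_v)_{v\ne s}$, put
\[
X(y)=\prod_{v\ne s}\exp\Big(\lambda_vy_v-\lambda_v\int_{-\infty}^{y_v}(1-g_v(t))\dd t\Big).
\]
Take a bounded state function $\varphi$, and multiply it by $g_v(b)$ for every earlier delivery at a node $v$ at time $b$. The means of such products determine the joint law. Under the asserted law, the mean is $\E[X(\ell)\varphi]/\E\psi$.

Now make one step, and condition on the destination $v$ and the interarrival time $\tau$. Write $\ell-\tau$ for the vector with entries $\ell_v-\tau$. Since $\e^{-\lambda\tau}\psi=\exp\sum_v\lambda_v(\ell_v-\tau)$, the new mean multiplied by $\E\psi$ is
\[
I=\int_0^\infty\sum_v\E\big[\lambda_vg_v(\ell_v-\tau)\,X(\ell-\tau)\,\varphi(\sigma_\tau K_v\omega)\big]\dd\tau .
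\]
Apply Lemma~\ref{lem:balance} to $\chi_\tau=X(\ell-\tau)\le\psi$, with $\rho_v(y)=\lambda_vg_v(y-\tau)$ and $\Phi=\varphi\circ\sigma_\tau$. This yields
\[
I=\sum_{e:\,u_e=s}\mu_e\int_0^\infty\E\big[\varphi(\sigma_\tau\omega)\,\Delta_e\chi_\tau(\omega)\big]\dd\tau .
\]

Let $\ell^a=a+\ell(\sigma_a\omega)$ be the vector of earliest arrival times at the nodes $v\neq s$, for journeys that start after $a$. It is a nondecreasing step function of $a$, which jumps only at opportunities sent by $s$. Substitute $\sigma_{-\tau}\omega$ for $\omega$, put $a=-\tau$, and use Eq.~\eqref{eq:mecke}. Opportunities at negative times do not affect $\varphi$, so
\[
I=\E\Big[\varphi(\omega)\sum_{a<0}\big(X(\ell^{a})-X(\ell^{a-})\big)\Big].
\]
The sum telescopes to $X(\ell)$, because $X$ is nondecreasing and $\E X(\ell^a)\le\e^{\lambda a}\E\psi\to0$ as $a\to-\infty$. Hence $I=\E[X(\ell)\varphi]$, and the joint law is invariant.

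Finally, in equilibrium, replace the delivery times of the packets before packet $-m$ by a sample from the asserted conditional law given $Z_{-m}$. Packet $0$ then sees exactly the asserted law. Only points before time $a_{-m}+M_{-m}$ have been changed, and this time tends to $-\infty$ in probability. Letting $m\to\infty$ proves (b).
\end{proof}

\begin{rem}
For a single link of rate $\mu\neq\lambda$, Eq.~\eqref{eq:hazard} gives $\gamma(d)=\lambda\mu(\e^{\mu d}-\e^{\lambda d})/(\mu\e^{\mu d}-\lambda\e^{\lambda d})$. This is the known goodput of an $M/M/1$ queue whose customers leave at their deadline~\cite{barrer,movaghar}. On a line without deadlines the rule makes no decisions, and Eq.~\eqref{eq:pf} reduces to Reich's independent sojourn times with rates $\mu_e-\lambda$. On a general graph with one destination and no deadlines, the exponent in Eq.~\eqref{eq:pf} is $\lambda\ell_z(x)-\sum_e\mu_ex_e$, which has the form of the fluid potential of~\cite{cco}.
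\end{rem}

\subsection{Numerical Results}

Consider the bridge network with unit-rate links $s\to1$, $s\to2$, $1\to2$, $1\to z$ and $2\to z$. It is not series-parallel, and it has $n=3$ and $c=2$. Before reaching $z$, the chain $B_t$ has four possible states. Solving its forward equations gives
\[
\P(S>t)=\big(3t+\tfrac12t^2\big)\e^{-2t}+\e^{-3t}.
\]
Without deadlines, the mean delay is the logarithmic derivative in $\lambda$ of
\[
\E\e^{\lambda S}=1+\lambda\Big(\frac3{(2-\lambda)^2}+\frac1{(2-\lambda)^3}+\frac1{3-\lambda}\Big).
\]
Table~\ref{tab:bridge} compares it with the delay $4/(2-\lambda)$ obtained by sending each packet along one of the two short paths at random. With a deadline and $\lambda=2$, Corollary~\ref{cor:hazard} gives
\[
\gamma(d)=2-\frac{6d+d^2+2\e^{-d}}{3+3d^2+d^3/3-2\e^{-d}} .
\]

\begin{table}[h]
\centering
\begin{tabular}{|l|cccc|}
\hline
Arrival rate $\lambda$ (no deadline) & 0.5 & 1 & 1.5 & 1.9\\
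Mean delay, earliest arrival & 1.64 & 2.50 & 5.17 & 28.19\\
Mean delay, random splitting & 2.67 & 4.00 & 8.00 & 40.00\\
\hline
Deadline $d$ ($\lambda=2$) & 1 & 2 & 5 & 10\\
Goodput $\gamma(d)$ & 0.618 & 1.065 & 1.540 & 1.749\\
\hline
\end{tabular}
\caption{Mean delay and goodput in the bridge network.}
\label{tab:bridge}
\end{table}

\section{Performance Analysis of Network Coding}\label{sec:coding}

In this section there is one destination $z$.

\subsection{Goodput Analysis}

We first compare skipping with general coding schemes. Payloads are independent and uniform over a finite alphabet with at least two symbols. The \emph{environment} consists of the arrival times, the schedule and any randomness of the scheme. It is independent of the payloads, and all nodes may know all of it in advance.

At each opportunity the sender transmits one symbol. This may be any function of the environment and of the payloads and symbols that the sender has received. A packet is successful if, in the given environment, its payload is determined by the symbols that $z$ receives by the deadline. Let $\gamma^*(d)$ be the supremum, over all schemes, of the upper limit as $T\to\infty$ of the expected number of successful packets arriving in $(0,T]$, divided by $T$.

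\begin{thm}\label{thm:converse}
For one destination and fixed deadlines $w>d>0$, the goodput $\gamma$ of the earliest-arrival rule satisfies
\[
\gamma(w)\ge\Big(1-\frac dw\Big)\gamma^*(d)\qquad\text{and}\qquad\gamma(d)\ge\gamma^*(d)-\frac nd .
\]
\end{thm}

\begin{proof}
Counting arrivals, and symbols that cross a minimum cut, shows that $\gamma^*(d)\le\min(\lambda,c)$. The second inequality thus follows from Corollary~\ref{cor:hazard}.

For the first, form the \emph{extended network} by adding a node $s_0$ and a link from $s_0$ to $s$. The opportunities of this link are the arrivals, and each carries its payload. The transit time from $s_0$ to $z$ is distributed as $S+A$.

Let $\eta$ be the set of opportunities of the extended network in a window $(a,a+w]$. Let $Q$ be the event that $\eta$ contains no journey from $s_0$ to $z$, so that $\P(Q)=\P(S+A>w)$. This event is preserved by deleting opportunities. The Harris inequality for Poisson processes says that bounded increasing functions are nonnegatively correlated~\cite[Theorem~20.4]{last}. So the law of $\eta$ given $Q$ is stochastically smaller, under inclusion, than the law of $\eta$. By Strassen's coupling theorem~\cite{kamae}, there is a random subset $\eta'\subseteq\eta$ with this conditional law. We choose it independently of the payloads.

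Fix the environment, $\eta'$, and the payloads that arrived up to time $a$. Consider a node that has not yet been reached from $s_0$ by a journey in $\eta'$. Each symbol it has received in the window was carried by $\eta\setminus\eta'$, or came from a sender that had not been reached either. By induction over time, everything this node holds is a function of the symbols carried by $\eta\setminus\eta'$. This applies to $z$ at time $a+w$. Therefore at most $|\eta\setminus\eta'|$ of the packets arriving in $(a,a+w-d]$ are successful.

Let $m=\lambda+\sum_e\mu_e$. The event $Q$ depends only on the order in which the links transmit. Hence $\P(Q)=\sum_j b_j\e^{-mw}(mw)^j/j!$, with numbers $b_j$ that do not depend on $w$. Differentiating and using Corollary~\ref{cor:hazard}, we get
\[
\E|\eta\setminus\eta'|=mw-\E\big[\,|\eta|\;\big|\;Q\big]=-w\frac{\mathrm d}{\mathrm dw}\log\P(Q)=w\gamma(w).
\]
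Dividing the time axis into intervals of length $w-d$ gives $\gamma^*(d)\le w\gamma(w)/(w-d)$.
\end{proof}

\subsection{Completion Time without Advance Knowledge}\label{sec:batch}

Suppose that the source holds $k$ packets at time $0$. Under random linear coding over the field with $q$ elements, every sender transmits at each opportunity a uniformly random linear combination of what it holds. Coefficient vectors travel in the headers, whose size we disregard. No node needs to know the topology or the schedule.

Let $T_k$ be the least $t$ such that $(0,t]$ contains $k$ journeys to $z$, no two of which share an opportunity.

\begin{thm}\label{thm:batch}
Consider any network of Poisson links with $n+1$ nodes and minimum cut $c$ between $s$ and $z$. Given the schedule, random linear coding lets $z$ decode all $k$ packets by time $T_k$ with probability at least $1-kn/q$. Moreover,
\begin{equation}\label{eq:mean}
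\E T_k\le\inf_{0<\nu<c}\Big(\frac{k-1}{\nu}+\frac{\E[S\e^{\nu S}]}{\E[\e^{\nu S}]}\Big)\le\frac{(\sqrt{k-1}+\sqrt n)^2}{c},
\end{equation}
and for every $x>0$,
\begin{equation}\label{eq:tail}
\P\big(cT_k>(\sqrt k+\sqrt n+2x)^2\big)\le2\e^{-x^2}.
\end{equation}
\end{thm}

\begin{proof}
The decoding statement follows from a standard argument~\cite{ho,jaggi}. Choose $k$ disjoint journeys and remove their loops, so that each has at most $n$ opportunities. Assign the $j$th unit coefficient vector to journey $j$. At each opportunity of journey $j$, replace its vector by the one transmitted. Suppose that the $k$ vectors are independent before this step. The sender holds the $j$th, so its transmission falls in the span of the other $k-1$ with conditional probability $1/q$. Independence thus survives all steps with probability at least $1-kn/q$, and $z$ receives the final $k$ vectors.

To bound $T_k$, we compare with a stationary system and optimize its rate, as is customary for queues in series~\cite{bcs}. Run the earliest-arrival rule on an auxiliary stream of rate $\nu<c$, without deadlines. Packets $m,\dots,m+k-1$ reserve disjoint journeys that start after $a_m$, and they are delivered in order. Hence
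\[
T_k(\sigma_{a_m}\omega)\le(a_{m+k-1}-a_m)+\ell_z(Z_{m+k-1}).
\]
The left side has the law of $T_k$, since $a_m$ is independent of $\omega$. Write $Y_j$ for a sum of $j$ independent unit exponentials. The first term on the right is distributed as $Y_{k-1}/\nu$. As $m\to\infty$, the second converges in total variation to the delay of Theorem~\ref{thm:burke}(a), which is stochastically at most $Y_n/(c-\nu)$. Its mean converges too, since Eq.~\eqref{eq:dom} gives uniform integrability. This proves the first inequality in Eq.~\eqref{eq:mean}. Taking the infimum of $(k-1)/\nu+n/(c-\nu)$ proves the second.

For $y\ge1$, the Chernoff bound gives
\[
\P(Y_j>jy^2)\le\e^{-j(y^2-1-2\log y)}\le\e^{-j(y-1)^2}.
\]
Put $\alpha=\sqrt k+x$, $\beta=\sqrt n+x$ and $\nu=c\alpha/(\alpha+\beta)$. Then $\alpha^2/\nu+\beta^2/(c-\nu)=(\alpha+\beta)^2/c$. The probability in Eq.~\eqref{eq:tail} is therefore at most $\P(Y_k>\alpha^2)+\P(Y_n>\beta^2)\le2\e^{-x^2}$.
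\end{proof}

\begin{rem}
On a line of $n$ links of rate $c$, $T_k$ is the time for $k$ customers to clear $n$ exponential queues in series. By Rost's theorem~\cite{rost}, $c\,\E T_k/(\sqrt k+\sqrt n)^2\to1$ when $k,n\to\infty$ in fixed proportion. So Eq.~\eqref{eq:mean} is asymptotically sharp for every such proportion.
\end{rem}

\section{Joint Coding-Skipping Model}\label{sec:joint}

\subsection{Goodput Analysis}

We return to Poisson arrivals of rate $\lambda$ with a fixed deadline $d$, now without advance knowledge or feedback. The same packets may be wanted by several receivers. Divide time into frames of length $d$. In each frame the source keeps the first $k$ arrivals and skips the others. All nodes use random linear coding and clear their buffers when the frame ends. A packet decoded within its frame has met its deadline.

\begin{thm}\label{thm:joint}
Suppose that every receiver has minimum cut at least $c$ from the source, and put $\bar c=\min(\lambda,c)$. Let $x>0$, and let the integer $k\ge1$ satisfy
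\[
\sqrt k+\sqrt{n+1}+2x\le\sqrt{\bar c\,d}.
\]
Then the frame scheme gives every receiver a goodput of at least
\[
\frac kd\Big(1-2\e^{-x^2}-\frac{kn}{q}\Big).
\]
\end{thm}

\begin{proof}
Fix a receiver. The extended network has $n+2$ nodes and minimum cut at least $\bar c$. By Eq.~\eqref{eq:tail}, a frame contains $k$ disjoint journeys from $s_0$ to the receiver with probability at least $1-2\e^{-x^2}$. These begin with $k$ distinct arrivals. Replace the $j$th earliest of them by the $j$th arrival of the frame, which comes no later. We obtain disjoint journeys for the packets that were kept. The decoding argument of Theorem~\ref{thm:batch} now applies, with at most $n$ coded transmissions per journey. Frames are independent and identically distributed, so the law of large numbers completes the proof.
\end{proof}

\begin{rem}
Suppose that two nodes send Poisson streams to each other and that all nodes combine the packets of both streams. Each end can subtract its own packets. The projection of a uniform coefficient vector onto the coordinates of one stream is uniform in the projected subspace, so these projections evolve as if the other stream were absent. Theorem~\ref{thm:joint} therefore holds for both directions at once, each with its own parameters. This is the multi-hop counterpart of the XOR exchange in~\cite{aoun}.
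\end{rem}

\subsection{Numerical Results}

Take any network with $25$ nodes, one destination and $\bar c\,d=10^4$. With $x=3$, $k=7921$ and $q=2^{32}$, Theorem~\ref{thm:joint} guarantees more than $79\%$ of the deadline-free capacity $\bar c$. When the schedule is known, Corollary~\ref{cor:hazard} guarantees $99.76\%$ without any coding.

\section{Conclusions}\label{sec:concl}

For a single Poisson source and Poisson link schedules known in advance, earliest-arrival routing with skipping has an explicit steady state on every topology. Its goodput and its delay distribution are determined by shortest paths in the empty network. For one destination, its goodput is within $n/d$ of that of the best coding scheme. The same steady state bounds the completion time of random linear coding over large fields, without advance knowledge, and this bound is asymptotically sharp on lines.

We have not shown that the rule is optimal at equal deadlines, and we have not determined the best goodput attainable without advance knowledge. The proof of the product form uses the fact that packets from one source pass all nodes in the same order. Networks with several sources and destinations lack this property and remain open, as do networks with finite buffers.

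\end{document}
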